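\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Adapted gradient flow after rank loss]{After rank loss, adapted
gradient flow slides in output space and forgets its initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adapted gradient flow of Chen and Mu\~noz Ewald moves the $n$ training
outputs of a model along a straight line while the Jacobian has full rank. We
prove that it generically has no continuation once the rank drops, and we study
the continuation obtained from a vanishing regularization. For networks of any
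depth with standard smooth activations, and with no bound on the weights, every
limit is a Euclidean gradient flow on the pieces of one fixed finite partition
of output space. At a generic rank loss, the parameters are captured by a
manifold of dimension $n-1$ and slide along it. Under explicit nondegeneracy
conditions, they are then released along a uniquely determined trajectory. An
open set of initializations thus leads to a family of trained models with only
$n-2$ degrees of freedom, however many parameters there are.
\end{abstract}

\maketitle

\section{Introduction}

Training a model with $K$ parameters and $Q$ outputs on $N$ data points produces
a path in parameter space $\R^K$, together with its image in output space
$\R^{QN}$. Building on \cite{Che23}, Chen and Mu\~noz Ewald \cite{CE24}
precondition the gradient flow using the pseudoinverse of the Jacobian $D$ of
the map between these spaces. For the $L^2$ cost, they show that the outputs
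follow linear interpolation as long as $D$ has full rank. For lower rank, they
derive a constrained Euclidean gradient flow, in which the gradient is projected
onto the range of $D$.

That derivation presupposes a solution, and the pseudoinverse is discontinuous
exactly where the rank drops. We therefore ask: \emph{does the adapted flow go
on after it loses rank, and where does it go?}

Taken literally, it does not go on. For a generic model and almost every
initialization, a trajectory that loses rank does so at a point from which no
solution starts (Proposition \ref{prop-generic}). In computations the
pseudoinverse is regularized, so the meaningful continuation is the limit of
vanishing regularization.

In output space, we prove that every such limit solves the constrained flow of
\cite{CE24}, and that the constraint depends on the outputs alone (Theorem
\ref{thm-output}). There are finitely many walls, determined by the architecture
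and the inputs. The outputs move on straight lines off the walls and by
tangential gradient flow on them. This needs no assumption on the singularities
of $D$, and it holds even if the weights diverge.

In parameter space, the limit obeys a different equation from that of
\cite{CE24}. At a generic rank loss it slides along a manifold of dimension
$QN-1$, with an extra velocity in $\ker D$ (Proposition \ref{prop-slide}). When
the line to the labels becomes tangent to the wall, linear interpolation
resumes. A whole sphere of parameter paths realizes this interpolation, and we
prove that the limit selects the one of least initial speed (Theorem
\ref{thm-release}). A slide that ends at a cusp also has a unique continuation
(Proposition \ref{prop-cusp}).

Section \ref{sec-app} contains applications. We show that rank loss erases the
initialization: in a shallow network of arbitrary width, with probability as
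close to one as desired, training ends at one of only two points of a
$(K-2)$-dimensional manifold of global minima. We also treat the
Levenberg--Marquardt iteration and prescribed paths. Earlier work is discussed
in section \ref{sec-related}, and an appendix lists the facts about definable
sets that we use.

\section{Main results}

Fix the training inputs and put $n=QN$. Let $x:\R^K\to\R^n$ send the parameters
$\theta$ to the vector of training outputs, and let $D=D[\theta]$ be its
Jacobian. For a cost $\mathcal C$ on $\R^n$, write $v=-\nabla_x\mathcal C$. The
\emph{adapted gradient flow} of \cite{CE24} is
\begin{equation}\label{adapted}
 \dot\theta=-(D^TD)^+\nabla_\theta\mathcal C=D^+v,
\end{equation}
and its outputs solve the \emph{constrained Euclidean gradient flow}
\begin{equation}\label{constrained}
 \dot x=\mathcal P_{\ran D}\,v .
\end{equation}
For $\eps>0$, the \emph{damped flow} is
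\begin{equation}\label{damped}
 \dot\theta_\eps=D^T(DD^T+\eps)^{-1}v,\qquad \theta_\eps(0)=\theta_0 .
\end{equation}
Its velocity is the minimizer $\xi$ of $|D\xi-v|^2+\eps|\xi|^2$. Where
$\rk D=n$, this velocity tends to $D^+v$ locally uniformly as $\eps\to0$.

\medskip
\noindent\textbf{Notation.} A dot is a derivative in the time $s$, the matrix
$D^+$ is the Moore--Penrose inverse, and $\mathcal P_V$ is the orthogonal
projector onto $V$. We write $x_\eps=x(\theta_\eps)$. Constants $c,C>0$ may
change from line to line, and do not depend on $\eps$.

\subsection{The flow in output space}\label{sec-output}

In this subsection, $K$ and $n$ are arbitrary, and $x$ is $C^1$ and definable in
an o-minimal structure. This includes all networks with tanh, sigmoid, softplus,
SiLU or GELU activations; see the appendix. We allow any continuous field
$v=v(s,z)$ with $|v|\le C(1+|z|)$, which covers the $L^2$ and cross-entropy
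costs.

We also allow other regularizations. Let $g:[0,\infty)\to[0,\infty)$ be bounded
and continuous, with $tg(t)\le1$ and $tg(t)\to1$ as $t\to\infty$. Consider
\begin{equation}\label{filtered}
 \dot\theta_\eps=\eps^{-1}D^T\lambda_\eps,\qquad
 \lambda_\eps=g(\eps^{-1}DD^T)\,v(s,x_\eps),\qquad\theta_\eps(0)=\theta_0 .
\end{equation}
The choice $g(t)=1/(1+t)$ gives \eqref{damped}. With
$F_\eps=\eps^{-1}DD^Tg(\eps^{-1}DD^T)$, we have
\begin{equation}\label{basic}
 \dot x_\eps=F_\eps v,\qquad 0\le F_\eps\le I,\qquad
 |D^T\lambda_\eps|\le C\sqrt\eps\,|v| .
\end{equation}
Hence solutions exist for all $s\ge0$. The eigenvalues of $F_\eps$ may lie
anywhere in $[0,1]$, so a limit could conceivably be slowed down only partially
in some directions. The next theorem rules this out.

\begin{thm}\label{thm-output}
There is a finite partition of $\R^n$ into $C^1$ submanifolds, depending only on
the map $x$, with the following property. Let $\Pi(z)$ be the orthogonal
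projector onto the tangent space at $z$ of the piece containing $z$. For any
$v$, $g$ and $\theta_0$, every sequence $\eps\to0$ has a subsequence along which
$x_\eps\to z$ locally uniformly, $\dot x_\eps\to\dot z$ in
$L^2_{\rm loc}$ and almost everywhere, and
\begin{equation}\label{stratified}
 \dot z=\Pi(z)\,v(s,z)\qquad\text{for almost every }s\ge0 .
\end{equation}
Moreover, for almost every $s$, every cluster point $\theta$ of $\theta_\eps(s)$
along this subsequence satisfies $\dot z(s)=\mathcal P_{\ran D[\theta]}\,v$.
\end{thm}

We call the pieces of dimension less than $n$ \emph{walls}. Off the walls
$\Pi=I$, which for the $L^2$ cost means linear interpolation toward the labels.
The proof rests on two lemmas. The first constructs the partition.

\begin{lemma}\label{lem-partition}
There is a finite partition of $\R^n$ into $C^1$ submanifolds, depending only on
$x$, such that $F_{\eps_j}[\theta_j]\,\Pi(z)\to\Pi(z)$ whenever $\eps_j\to0$,
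$x(\theta_j)\to z$ and $\sqrt{\eps_j}\,\theta_j\to0$.
\end{lemma}

\begin{proof}
For $R>0$ and $z,\lambda\in\R^n$, put
\[
 E_R(z,\lambda)=\min_{|\theta|\le R,\ \mu\in\R^n}
 \big(|x(\theta)-z|+|\mu-\lambda|+R\,|D[\theta]^T\mu|\big).
\]
This function is definable, so it has a limit in $[0,\infty]$ as $R\to\infty$.
Let $\Lambda$ be the definable set of pairs $(z,\lambda)$ for which the limit is
zero. We construct a partition whose pieces $S$ satisfy
\begin{equation}\label{conormal}
 z\in S,\quad(z,\lambda)\in\Lambda\quad\Longrightarrow\quad\lambda\perp T_zS .
\end{equation}

Let $S$ be any definable $C^1$ submanifold, and let $S'$ be the set of its
points where \eqref{conormal} fails. We claim that $\dim S'<\dim S$. Otherwise
$S'$ has interior in $S$. Definable choice then gives a definable $C^1$ arc
$(z(t),\lambda(t))\in\Lambda$, $t\in[0,1]$, with $\lambda\cdot z'\ge c_0>0$.
Choose minimizers $(\theta_R(t),\mu_R(t))$ for $E_R(z(t),\lambda(t))$, definably
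in $(R,t)$, and let $\delta\in(0,1)$.

Up to finitely many points, $[0,1]$ is a union of at most $\ell$ open intervals
on each of which $\theta_R$ and $\mu_R$ are $C^1$, the components of $\theta_R$
and $x(\theta_R)$ are monotone, and $E_R-\delta$ has constant sign. By uniform
finiteness, $\ell$ is independent of $R$ and $\delta$. Since $E_R\to0$
pointwise on the arc, for large $R$ one of these intervals contains a compact
interval $J$ of length $1/(2\ell)$ on which $E_R<\delta$. On $J$, the curve
$\theta_R$ has length at most $2KR$, so
\[
 \Big|\int_J\mu_R\cdot d\,x(\theta_R)\Big|
 =\Big|\int_JD^T\mu_R\cdot d\theta_R\Big|\le2K\delta .
\]
The curve $x(\theta_R)$ has bounded length on $J$. Thus replacing $\mu_R$ by
$\lambda$ in the first integral costs $O(\delta)$. After an integration by
parts, so does replacing $x(\theta_R)$ by $z$. We obtain
$c_0/(2\ell)\le\int_J\lambda\cdot dz=O(\delta)$, which is false for small
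$\delta$. This proves the claim.

Start with $S=\R^n$, keep $S\setminus\overline{S'}$, divide
$S\cap\overline{S'}$ into finitely many definable $C^1$ submanifolds, and repeat
with each of them. The dimension drops at every step, so the process ends with a
partition satisfying \eqref{conormal}.

Now take sequences as in the statement, a vector $\xi\in\ran\Pi(z)$, and $L>0$.
Let $\mu_j$ be the projection of $\xi$ onto the sum of the eigenspaces of
$DD^T[\theta_j]$ with eigenvalue at most $L\eps_j$. Then
$|D^T\mu_j|\le\sqrt{L\eps_j}\,|\xi|$. Using $R_j=|\theta_j|+\eps_j^{-1/4}$, we
see that $(z,\mu)\in\Lambda$ for every cluster point $\mu$ of $\mu_j$. By
\eqref{conormal}, $|\mu_j|^2=\mu_j\cdot\xi\to0$. Therefore
\[
 \limsup_j|(I-F_{\eps_j})\xi|\le|\xi|\sup_{t>L}\,(1-tg(t)),
\]
and we let $L\to\infty$.
\end{proof}

The second lemma will control the growth of the weights.

\begin{lemma}\label{lem-radial}
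Suppose that $x(\theta_j)$, $\lambda_j$ and
$|\theta_j|\,|D[\theta_j]^T\lambda_j|$ are bounded, and that
$D[\theta_j]^T\lambda_j\to0$. Then $\theta_j\cdot D[\theta_j]^T\lambda_j\to0$.
\end{lemma}

\begin{proof}
Otherwise, after changing signs of the $\lambda_j$, we find that $|\theta|$ is
unbounded on a definable set of the form
\[
 \big\{(\theta,\lambda):\ |x(\theta)|+|\lambda|+|\theta|\,|D^T\lambda|\le C,
 \quad\theta\cdot D^T\lambda\ge c\big\}.
\]
This set contains a definable $C^1$ curve $(R\,\omega(R),\lambda(R))$,
$R\ge R_0$, with $|\omega|=1$. Along it,
\[
 \lambda\cdot\frac{d}{dR}\,x(R\omega)=D^T\lambda\cdot(\omega+R\omega')
 \ge\frac cR-C|\omega'| .
\]
The curves $\omega$ and $x(R\omega)$ are bounded and definable, so they have
finite length. This contradicts $\int^\infty dR/R=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-output}]
By a diagonal argument, it suffices to work on a bounded time interval. There
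$x_\eps$, $\dot x_\eps$ and $\lambda_\eps$ are bounded by \eqref{basic}. Along a
subsequence, $x_\eps\to z$ uniformly and $\dot x_\eps\to\dot z$ weakly in $L^2$.

By \eqref{basic}, $\dot\theta_\eps$ and $\theta_\eps$ are $O(\eps^{-1/2})$, so
$|\theta_\eps|\,|D^T\lambda_\eps|$ is bounded. Lemma \ref{lem-radial} gives
\[
 \frac d{ds}\,\frac\eps2|\theta_\eps|^2=\theta_\eps\cdot D^T\lambda_\eps\to0
 \qquad\text{uniformly}.
\]
Thus $\sqrt\eps\,\theta_\eps\to0$. Since $F_\eps$ is symmetric, Lemma
\ref{lem-partition} yields $\Pi(z)\dot x_\eps\to\Pi(z)v$ at every time, and
hence $\Pi(z)\dot z=\Pi(z)v$ almost everywhere.

For each piece $S$, the set $\{s:z(s)\in S\}$ has at most countably many
isolated points. At its other points, $\dot z$ is tangent to $S$ whenever it
exists. So $\dot z=\Pi(z)\dot z$ almost everywhere, which proves
\eqref{stratified}. Since $F_\eps^2\le F_\eps$,
\[
 \int|\dot x_\eps|^2\le\int v(s,x_\eps)\cdot\dot x_\eps
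 \longrightarrow\int v(s,z)\cdot\dot z=\int|\dot z|^2 .
\]
The convergence of $\dot x_\eps$ is therefore strong, and it holds almost
everywhere along a further subsequence.

Fix a time at which this convergence and \eqref{stratified} hold, and let
$\theta$ be a cluster point of $\theta_\eps(s)$. If $D[\theta]^T\lambda=0$, then
$(z(s),\lambda)\in\Lambda$. So \eqref{conormal} shows that
$\dot z\in\ran D[\theta]$. On the other hand, $D^T(I-F_\eps)\to0$ uniformly for
bounded $D$, which gives $D[\theta]^T(v-\dot z)=0$. Together these say that
$\dot z=\mathcal P_{\ran D[\theta]}v$.
\end{proof}

\subsection{Rank loss at a fold}

Equation \eqref{stratified} does not say when the outputs leave a wall, or what
the parameters do. For the rest of this section, $x$ is smooth but need not be
definable, $K\ge n\ge2$, and $\theta_\eps$ solves \eqref{damped}. We take the
$L^2$ cost with label vector $y$, and rescale time so that $v=y-x$. Put
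$k=K-n+1$ and $\Sigma=\{\theta:\rk D<n\}$.

At a point where $\rk D=n-1$, let $\nu$ be a unit normal to $\ran D$, and let
$H=\nu\cdot\nabla^2x$, a symmetric bilinear form on $\R^K$. The point is a
\emph{fold} if $H$ is nondegenerate on $\ker D$. It is a \emph{definite fold} if
$H$ is definite there, and we then choose $\nu$ to make it positive. Near a
fold, $\Sigma$ is a manifold of dimension $n-1$, and $T\Sigma$ is the
$H$-orthogonal complement of $\ker D$. Locally, $x$ embeds $\Sigma$ as a
hypersurface with normal $\nu$; see \cite{GG73}.

The \emph{sliding field} $Z\in T\Sigma$ is defined by
$DZ=\mathcal P_{\ran D}v$. Equivalently,
\begin{equation}\label{sliding}
 Z=D^+v+\gamma,\qquad\gamma\in\ker D,\qquad H(Z,\ker D)=0 .
\end{equation}
The vector $\gamma$ is absent from \eqref{adapted}, and it has no effect on the
velocity of the outputs.

Near a definite fold, we use the following coordinates. On output space, let
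$\rho$ be the signed distance to the hypersurface, increasing along $\nu$, and
let $u\in\R^{n-1}$ be coordinates of the nearest point on it. The Euclidean
metric is $\dot u\cdot G\dot u+\dot\rho^2$. Write $v=(a,b)$, so that
$b=\nu\cdot v$ at $\rho=0$. The Morse lemma with parameters gives coordinates
$(u,w)\in\R^{n-1}\times\R^k$ on parameter space in which
\[
 x(u,w)=\big(u,\tfrac12|w|^2\big),\qquad
 |\dot\theta|^2=\dot u\cdot A\dot u
 +(\dot w+\Gamma\dot u)\cdot B^{-1}(\dot w+\Gamma\dot u).
\]
All coefficients are smooth, and $G,A,B$ are symmetric and positive definite.
Norms and dot products in the variable $w$ are the standard ones of $\R^k$. On
$\Sigma=\{w=0\}$ we have $Z=(a,0)$ and $\gamma=\Gamma a$, and $B$ is the
operator that represents $H|_{\ker D}$ in the Euclidean metric of $\R^K$.

Put $m=(b-\dot\rho)/\eps$. Minimizing
$|D\dot\theta-v|^2+\eps|\dot\theta|^2$ over $\dot w$ and $\dot u$ gives
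$\dot w+\Gamma\dot u=mBw$ and
$G(\dot u-a)=-\eps m\Gamma^Tw-\eps A\dot u$. Here $\dot u$ and $\dot\rho$ are
bounded, because $|\dot x_\eps|\le|v|$. The damped flow therefore satisfies
\begin{equation}\label{coords}
 \dot u=a+O(\sqrt\eps),\qquad\dot w=mBw-\Gamma\dot u,\qquad
 m=\frac{b+w\cdot\Gamma\dot u}{w\cdot Bw+\eps}.
\end{equation}
For $\eps=0$ and $w\ne0$, these equations are \eqref{adapted}. From
$\dot\rho=w\cdot\dot w$ we also get
\begin{equation}\label{rho}
 \dot\rho=\frac{w\cdot Bw}{w\cdot Bw+\eps}\,b+O(\sqrt\eps).
\end{equation}

\begin{prop}\label{prop-generic}
Fix $y$. Suppose that every point of $\Sigma$ is a fold with $\gamma\ne0$,
except on a countable union of submanifolds of dimension at most $n-2$. This
holds for a residual set of smooth maps $x$.

Then the following is true for almost every $\theta_0$. If the solution of
\eqref{adapted} has full rank on $[0,s_1)$ and accumulates at
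$\theta_1\in\Sigma$ as $s\to s_1<\infty$, then it converges to $\theta_1$, which
is a definite fold with $\nu\cdot v<0$. No absolutely continuous solution of
\eqref{adapted} starts at $\theta_1$.
\end{prop}

\begin{proof}
The condition $\rk D=n-1$ has codimension $k$ in the space of $2$-jets. Lower
rank, degeneracy of $H|_{\ker D}$, and the equation $H(D^+v,\ker D)=0$ each
define a semialgebraic set of codimension at least $k+1$. Since $K-k-1=n-2$, the
genericity follows from Thom's jet transversality theorem \cite{GG73}.

Consider the map $\omega=(x-y)/|x-y|$ into $S^{n-1}$. By Sard's theorem, almost
every $e\in S^{n-1}$ is a regular value and is not the image of an exceptional
point. For such $e$, let $M_e=\omega^{-1}(e)$, and let $\varphi=|x-y|$ on $M_e$.
The critical points of $\varphi$ are the points of $M_e\cap\Sigma$. There
$\nu\cdot e\ne0$, the tangent space is $\ker D$, and the Hessian of $\varphi$ is
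$H/(\nu\cdot e)$. So $\varphi$ is a Morse function.

At the other points of $M_e$, the vector $D^+v$ is tangent to $M_e$ and
orthogonal to the level sets of $\varphi$. Thus \eqref{adapted} is a
reparametrized gradient flow of $\varphi$. A trajectory that accumulates at a
critical point converges to it, and the stable manifolds of critical points
other than minima are null in $M_e$. Since $\Sigma$ is null and $\omega$ is a
submersion off $\Sigma$, Fubini's theorem shows that $\theta_1$ is a local
minimum of $\varphi$ for almost every $\theta_0$. This means that it is a
definite fold with $\nu\cdot e>0$, that is, with $\nu\cdot v<0$.

A solution starting at $\theta_1$ would have $\dot\rho=b<0$ where $w\neq0$, and
$\dot\rho=0$ where $w=0$. As $\rho\ge0$, it would stay on $\Sigma$, and its
velocity would be $Z$. But $Z\ne D^+v$ near $\theta_1$.
\end{proof}

\begin{prop}\label{prop-slide}
Let $\theta(s)$ solve \eqref{adapted} with full rank on $[0,s_1)$, and converge
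as $s\to s_1$ to a definite fold with $\nu\cdot v<0$. Continue it by
$\dot\theta=Z$ on the maximal interval $[s_1,s_2)$ on which it consists of such
folds. Then $\theta_\eps\to\theta$ locally uniformly on $[0,s_2)$. In any of the
charts above, $|w_\eps|\le\sqrt\eps$ for small $\eps$ on each compact
subinterval of $(s_1,s_2)$ that $\theta$ spends in the chart.
\end{prop}

\begin{proof}
Before $s_1$, this is continuous dependence on $\eps$. Take a chart at
$\theta(s_1)$ in which $b\le-c$, and a time $s_0<s_1$ close to $s_1$. Since
$\dot u$ and $\dot\rho$ are bounded, $\theta_\eps$ stays in the chart until a
fixed time beyond $s_1$. By \eqref{rho}, $\dot\rho\le-c$ whenever
$|w|\ge\sqrt\eps$, and so
\[
 \rho_\eps(s)\le\max\{\eps/2,\ \rho_\eps(s_0)-c(s-s_0)\}.
\]
Letting $\eps\to0$ and then $s_0\to s_1$ gives both assertions about $w_\eps$.
Gronwall's inequality and \eqref{coords} give the convergence of $u_\eps$. We
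repeat the argument in finitely many charts along any compact part of the slide.
\end{proof}

\subsection{Return to linear interpolation}

Suppose that $s_2<\infty$, and that the slide ends at a definite fold $\theta_2$
with $\nu\cdot v=0$. The line from $x(\theta_2)$ to $y$ is then tangent to the
hypersurface. We call $\theta_2$ a \emph{regular release point} if
\begin{enumerate}
 \item[(i)] the derivative $\kappa$ of $\nu\cdot v$ along $Z$ is positive, and
 \item[(ii)] $\gamma$ is not orthogonal to the eigenspace of the largest
 eigenvalue of $H|_{\ker D}$.
\end{enumerate}
By (i), the tangent line enters the region $\rho>0$. Its nearby points have
spheres $|w|^2=2\rho$ as preimages, and every point of such a sphere flows back
to $\theta_2$ under \eqref{adapted}. Thus a sphere of dimension $K-n$ of
solutions leaves $\theta_2$. Damping selects one of them.

\begin{thm}\label{thm-release}
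Let the slide of Proposition \ref{prop-slide} end at a regular release point
$\theta_2$. At this point, the system
\begin{equation}\label{second}
 D\xi=v,\qquad H(\xi,\xi)=0
\end{equation}
has a unique solution $\xi_*$ of least Euclidean norm. Exactly one solution of
\eqref{adapted} leaves $\theta_2$ with velocity $\xi_*$. If $\theta$ is continued
past $s_2$ by this solution, then $\theta_\eps\to\theta$ locally uniformly for as
long as the continuation exists with full rank.
\end{thm}

\begin{proof}
Center the chart at $\theta_2$. In Steps 1 and 3, the quantities $a$, $B$ and
$\gamma$ are evaluated at $\theta_2$. Let $\beta$ be the largest eigenvalue of
$B$. By (ii), it has an eigenvector $e_1$ with $e_1\cdot\gamma>0$.

\medskip\noindent\emph{Step 1: the slowest velocity.}
Along the slide, $\nu\cdot\dot x=0$ and $\dot v=-\dot x$. At $\theta_2$ we have
$\dot x=v$, so
\begin{equation}\label{kappa}
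 H(Z,Z)=\nu\cdot\ddot x=-\dot\nu\cdot v=-\kappa .
\end{equation}
Hence the solutions of \eqref{second} are the vectors $\xi=(a,p)$ with
$|p|^2=\kappa$, and we must minimize $(p+\gamma)\cdot B^{-1}(p+\gamma)$ on this
sphere. On $(-\infty,1/\beta)$, the function $m\mapsto|(I-mB)^{-1}\gamma|^2$
increases strictly from $0$ to $\infty$. So there is exactly one pair
$(m_*,p_*)$ with
\begin{equation}\label{secular}
 (I-m_*B)p_*=-\gamma,\qquad|p_*|^2=\kappa,\qquad m_*<1/\beta .
\end{equation}
The function $(p+\gamma)\cdot B^{-1}(p+\gamma)-m_*|p|^2$ is strictly convex, and
$p_*$ is its critical point. Thus $\xi_*=(a,p_*)$ is the unique minimizer.

\medskip\noindent\emph{Step 2: an a priori bound.}
Shrink the chart so that $\frac d{ds}b(u_\eps,0)\in[\kappa/2,2\kappa]$ for small
$\eps$. Since $\dot u$ and $\dot\rho$ are bounded, $\theta_\eps$ stays in the
chart on a fixed interval around $s_2$. By Proposition \ref{prop-slide}, the
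function $b(u_\eps(s),0)$ vanishes at a time $s_\eps\to s_2$, and
$u_\eps(s_\eps)\to0$. Put $t=s-s_\eps$.

At a fixed negative $t$ we have $|w|\le\sqrt\eps$. If $|w|=\sqrt\eps$ and
$t\le-\tau_1\sqrt\eps$, then $b\le-\frac12\kappa\tau_1\sqrt\eps+C\eps$. For a
large constant $\tau_1$, equation \eqref{rho} then gives $\dot\rho<0$. So
$|w|\le\sqrt\eps$ persists until $t=-\tau_1\sqrt\eps$. From that time on, we use
$|\dot\rho|\le C(|t|+\rho+\sqrt\eps)$ and Gronwall's inequality. Altogether, for
some $\delta>0$,
\begin{equation}\label{apriori}
 |w|\le C\big(\sqrt\eps+\max\{t,0\}\big),\qquad|t|\le\delta .
\end{equation}

\medskip\noindent\emph{Step 3: the transition layer.}
Rescale by $t=\sqrt\eps\,\tau$ and $w=\sqrt\eps\,W$. By \eqref{coords} and
\eqref{apriori}, every sequence $\eps\to0$ has a subsequence along which $W$
converges, locally uniformly in $\tau\in\R$, to a solution of
\begin{equation}\label{inner}
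 W'=MBW-\gamma,\qquad M=\frac{\kappa\tau+W\cdot\gamma}{1+W\cdot BW},
\end{equation}
which is bounded for $\tau\le0$. We claim that $W/\tau\to p_*$ as
$\tau\to\infty$.

The function $Y=-e_1\cdot W$ solves $Y'=\beta MY+e_1\cdot\gamma$. As
$\tau\to-\infty$, it stays bounded while $M\to-\infty$. Variation of constants
therefore gives $Y\ge0$ on $\R$. We also have
\begin{equation}\label{normW}
 W\cdot W'=\kappa\tau-M
 =\frac{\kappa\tau\,W\cdot BW-W\cdot\gamma}{1+W\cdot BW}.
\end{equation}
Let $\tau$ be large. In the unit ball $M>0$, so $Y'\ge e_1\cdot\gamma$, and $W$
cannot remain there. For $|W|\ge1$, the right side of \eqref{normW} is at least
$c\tau$. Hence eventually $|W|\ge c\tau$. It follows that $M=O(1/\tau)$, and
then that $|W|^2=\kappa\tau^2+O(\log\tau)$.

Put $p=W/\tau$ and $r=\log\tau$. Then
\[
 p_r=\tau M\,Bp-\gamma-p,\qquad
 \tau M=\frac{\kappa+p\cdot\gamma}{e^{-2r}+p\cdot Bp},\qquad
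 p\cdot p_r=O(re^{-2r}),
\]
and consequently
\[
 \frac d{dr}\,\frac12(p+\gamma)\cdot B^{-1}(p+\gamma)
 =\tau M\,p\cdot p_r-p_r\cdot B^{-1}p_r .
\]
So $p_r$ is square integrable at $+\infty$. Its derivative is bounded, and thus
$p_r\to0$. Every cluster point $(m,p)$ of $(\tau M,p)$ therefore satisfies
$(I-mB)p=-\gamma$ and $|p|^2=\kappa$. It also satisfies $e_1\cdot p\le0$,
because $Y\ge0$. Now $(1-m\beta)\,e_1\cdot p=-e_1\cdot\gamma<0$ forces
$m<1/\beta$. By the uniqueness in \eqref{secular}, $p=p_*$, as claimed.

\medskip\noindent\emph{Step 4: leaving the layer.}
For $t>0$, put $\eta=(U,p)=t^{-1}(u-u_\eps(s_\eps),\,w)$. While $\eta$ is near
$\xi_*$ and $t\ge\sqrt\eps$, equation \eqref{coords} reads
\begin{equation}\label{outer}
 t\dot\eta=\Phi(t,\eta)+O\big(\eps/t^2+\sqrt\eps+|u_\eps(s_\eps)|\big),
\end{equation}
where
\[
 \Phi(t,\eta)=\Big(a-U,\ \
 \frac{b/t+p\cdot\Gamma a}{p\cdot Bp}\,Bp-\Gamma a-p\Big)
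\]
and the coefficients are evaluated at $(u,w)=t\eta$. Here we used that $b$
vanishes at the base point $(u_\eps(s_\eps),0)$. The quotient $b/t$ is therefore
smooth up to $t=0$, and it depends smoothly on that point. The equation
$t\dot\eta=\Phi$ is \eqref{adapted}, and $\Phi(0,\xi_*)=0$ by \eqref{secular}.

The matrix $\partial_\eta\Phi(0,\xi_*)$ is block triangular. Its diagonal blocks
are $-I$ and $f'(p_*)$, where, with coefficients taken at $\theta_2$,
\[
 f(p)=\frac{\kappa+p\cdot\gamma}{p\cdot Bp}\,Bp-\gamma-p .
\]
Differentiating $p\cdot f(p)=\kappa-|p|^2$ shows that $f'(p_*)$ preserves
$p_*^\perp$ and acts as $-2$ on the quotient. For $0\ne q\in p_*^\perp$,
\[
 q\cdot B^{-1}f'(p_*)q=m_*|q|^2-q\cdot B^{-1}q<0 .
\]
So all eigenvalues of $\partial_\eta\Phi(0,\xi_*)$ have negative real part.
After decreasing $\delta$, there are an inner product and a closed ball
$\mathcal B$ about $\xi_*$ such that
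\begin{equation}\label{contract}
 \langle\eta-\tilde\eta,\Phi(t,\eta)-\Phi(t,\tilde\eta)\rangle
 \le-c\|\eta-\tilde\eta\|^2
 \qquad(\eta,\tilde\eta\in\mathcal B,\ 0\le t\le\delta).
\end{equation}

Since $\Phi(t,\xi_*)=O(t)$, the ball $\mathcal B$ is forward invariant for
\eqref{outer} on $[\tau_2\sqrt\eps,\delta]$, provided that $\delta$ and $\eps$
are small and $\tau_2$ is large. By Step 3, we can choose $\tau_2$ so that
$\eta\in\mathcal B$ at $t=\tau_2\sqrt\eps$ along our subsequence. A further
subsequence then converges to a solution of $t\dot\eta=\Phi$ on $(0,\delta]$
with values in $\mathcal B$.

By \eqref{contract}, two such solutions differ at time $t$ by $O((t_0/t)^c)$ for
every $t_0\in(0,t)$, so they coincide. The same inequality gives
$\eta=\xi_*+O(t)$. This proves the existence and uniqueness of the solution with
initial velocity $\xi_*$, and it shows that the limit does not depend on the
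subsequence. The convergence is uniform near $s_2$ by \eqref{apriori}, and it
extends to later times by continuous dependence.
\end{proof}

A slide can also end because $H|_{\ker D}$ degenerates. The simplest such point
is a \emph{cusp}. In suitable smooth coordinates on both spaces, centered there,
\[
 x(u,w)=(u,\rho),\qquad\rho=w_1^3+u_1w_1+w_2^2+\dots+w_k^2 .
\]

\begin{prop}\label{prop-cusp}
Let the slide end at a cusp $\theta_2$ at time $s_2<\infty$, with $d\rho(v)<0$
and $du_1(\mathcal P_{\ran D}v)>0$ there. Then exactly one solution of
\eqref{adapted} leaves $\theta_2$ and has full rank for $s>s_2$. With this
continuation, $\theta_\eps\to\theta$ as in Theorem \ref{thm-release}.
\end{prop}

\begin{proof}
On $\Sigma$ we have $u_1=-3w_1^2$, $\rho=-2w_1^3$ and $w_2=\dots=w_k=0$, so $x$
is injective there. We first show that the $\theta_\eps$ are equicontinuous
while they stay in a compact part of the chart. Otherwise, the images of some
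time intervals of vanishing length would converge to a continuum with more than
one point. This continuum lies in a single fiber of $x$, so it contains a point
outside $\Sigma$. Near that point the speeds are bounded, which is a
contradiction. Hence subsequences converge uniformly near $s_2$ to continuous
paths through $\theta_2$.

Choose $c_1\in\R$ so that $\psi=u_1+c_1\rho$ has its gradient in
$\ran D[\theta_2]$ at $x(\theta_2)$. Then $\psi\circ x\le0$ on $\Sigma$ near
$\theta_2$. Since $\|(I-F_\eps)D\|\le\sqrt\eps$, the derivative
$\frac d{ds}\psi(x_\eps)=F_\eps\nabla\psi\cdot v$ is close to
$du_1(\mathcal P_{\ran D[\theta_2]}v)>0$ near $\theta_2$. So every limit lies
outside $\Sigma$ just after $s_2$, and it solves \eqref{adapted} there.

As in Proposition \ref{prop-generic}, any such solution is a descending gradient
trajectory of $\varphi$ on $M_e$, where $e=\omega(\theta_2)$. Because
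$d\rho(v)<0$, the set $M_e$ is a manifold near $\theta_2$ with coordinates $w$.
On it, $\varphi-\varphi(\theta_2)$ is a positive smooth multiple of
$w_1^3+w_2^2+\dots+w_k^2$. The gradient flow thus has $k-1$ stable directions
and one center direction. A trajectory that tends to $\theta_2$ in backward time
lies on the center manifold, which is a curve tangent to the $w_1$ axis. It must
be the half $w_1<0$, where $\varphi<\varphi(\theta_2)$. Its parametrization is
fixed by $\dot\varphi=-\varphi$. So the limit is unique.
\end{proof}

These proofs use only that $\theta_\eps\to\theta$ at one time before the
capture, so they apply to any finite succession of such episodes. We do not
classify more degenerate endings of a slide. For definable models, Theorem
\ref{thm-output} still governs the outputs in those cases.

\section{Applications}\label{sec-app}

\subsection{Loss of the initialization}

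For each $\eps>0$, the flow maps of \eqref{damped} are injective. In the limit,
all but $n-2$ coordinates of the initialization are lost.

\begin{coro}\label{cor-forget}
In Theorem \ref{thm-release}, suppose that the continuation keeps full rank and
converges to a point of full rank. Then
\[
 \theta_\infty=\lim_{\eps\to0}\lim_{s\to\infty}\theta_\eps(s)
\]
exists and has zero loss, for all initializations in a neighborhood of
$\theta_0$. These limits form a set of Hausdorff dimension at most $n-2$. For
$n=2$, they all coincide.
\end{coro}

\begin{proof}
Capture is an open condition, because $\dot\rho=b\le-c$ near the entry point.
By (i), nearby slides cross the $(n-2)$-dimensional manifold $\{w=0,\ b=0\}$
transversally, and they do so at regular release points. The function $\Phi$
depends smoothly on the release point. By \eqref{contract}, the position at time
$\delta$ after release is a Lipschitz function of that point.

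From this position $\theta'$, the endpoint is obtained by solving
$d\theta/dt=D^+(y-x(\theta'))$ for $t\in[0,1]$, so it depends smoothly on
$\theta'$. Near the endpoint, $F_\eps\ge\frac12$ and
$|\dot\theta_\eps|\le C|x_\eps-y|$ for small $\eps$. The residual then decays
exponentially, so $\theta_\eps(s)$ converges as $s\to\infty$, and
$\theta_\eps\to\theta$ uniformly on $[0,\infty)$.
\end{proof}

This occurs in shallow networks of every width $K\ge2$. Consider
\[
 f_\theta(\chi)=\sum_{j=1}^Kd_j\,\sigma(\chi+\theta_j),\qquad
 d_1>0>d_2>\dots>d_K,\qquad R:=\sum_jd_j>0,
\]
with trainable biases and two inputs $\chi_1,\chi_2$. Then
$x=\sum_jd_j\alpha(\theta_j)$, where $\alpha$ is the plane curve
$\alpha(t)=(\sigma(\chi_1+t),\sigma(\chi_2+t))$.

\begin{prop}
\textup{(a)} Suppose that $\sigma$ is smooth and that $\alpha$ has nonzero
curvature somewhere, as it does for $\sigma=\tanh$ and $\chi_1\neq\chi_2$. Then
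for each $y$ in a nonempty open set, there is a nonempty open set of
initializations with one and the same zero loss limit $\theta_\infty$.

\textup{(b)} Let $\sigma=\cos$, $(\chi_1,\chi_2)=(0,-\pi/2)$, and
$R<|y|<R+2|d_2|$. Put $R'=\sum_j|d_j|$, and draw $\theta_0$ uniformly from
$(\R/2\pi\mathbb Z)^K$. With probability at least $1-\frac2\pi\arccos(R/R')$,
the limit $\theta_\infty$ is one of two specific points of the
$(K-2)$-dimensional manifold $x^{-1}(y)$.
\end{prop}

\begin{proof}
(a) Let $\mathbf 1=(1,\dots,1)^T$, and take $\theta=t\mathbf 1$ with nonzero
curvature at $t$. Choose $\nu\perp\alpha'$ with $\nu\cdot\alpha''<0$. Then
$\ker D=d^\perp$, and $H=(\nu\cdot\alpha'')\diag(d)$ is nondegenerate with
exactly one negative eigenvalue. The vector $\mathbf 1$ is $H$-orthogonal to
$d^\perp$, and $H(\mathbf 1,\mathbf 1)<0$. So $\theta$ is a definite fold, and
$Z$ is a multiple of $\mathbf 1$.

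If $\nu\cdot v=0$ and $v\ne0$, then (i) holds by \eqref{kappa}. For (ii), let
$q\in d^\perp$ be an eigenvector of $H|_{d^\perp}$, so that
$\diag(d)q=c_1q+c_2d$ for some $c_1,c_2\in\R$. Pairing with $\mathbf 1$ gives
$0=c_1\,\mathbf 1\cdot q+c_2R$. If $\mathbf 1\cdot q=0$, then $c_2=0$. Since the
$d_j$ are distinct, $q$ would lie on a coordinate axis, contradicting
$q\perp d$. Thus $\gamma\cdot q=Z\cdot q\ne0$.

Now take $y=R\alpha(t)+\tau\alpha'(t)$ with small $\tau>0$. Such labels fill an
open set, and $t\mathbf 1$ is a regular release point. After release, the
outputs run along a short tangent segment on which $\rho>0$. The parameters
therefore stay in the chart and converge to a point of full rank. Points with
$w\ne0$ close to an earlier point of the slide are captured, and Corollary
\ref{cor-forget} applies.

(b) Here $\alpha$ is the unit circle, and $R\le|x|\le R'$. Rank is lost exactly
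when all $\theta_j$ agree modulo $\pi$. The computation in (a), with some of the
signs of $d_2,\dots,d_K$ reversed, shows that all these points are folds. It
also shows that $\gamma\neq0$ at all but finitely many of them, and that the
definite folds are those with $|x|=R$ or $|x|=R'$.

The angle between $x(\theta_0)$ and $y$ is uniform on $[0,\pi]$. If it exceeds
$2\arccos(R/R')$, the segment between them meets the disc $|x|<R$, so the flow
must lose rank. Proposition \ref{prop-generic} holds on the torus with the same
proof. Almost surely, the loss therefore occurs on the inner circle, at a point
$t\mathbf 1$. We may assume that $y=(|y|,0)$, and then $t\ne\pi$ almost surely.

The slide is $\dot t=-|y|\sin t/R$, with $\nu\cdot v=|y|\cos t-R$. It ends at
one of the two regular release points $t=\pm\arccos(R/|y|)$. The remaining
segment lies in $R<|x|\le|y|$, where $x$ has no critical values. By compactness
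of the torus, Corollary \ref{cor-forget} applies.
\end{proof}

\subsection{The Levenberg--Marquardt iteration}

Return to the setting of section \ref{sec-output}. The limit equation also holds
for the discrete algorithm, with a step size proportional to the damping.

\begin{prop}
Let $\theta_{j+1}=\theta_j+hD^T(DD^T+\eps)^{-1}v$, with $0<h\le c_0\eps$.
Suppose that, on a bounded interval of times $s=jh$, the iterates stay in a
fixed compact convex set on which $D$ is $L$-Lipschitz and $|v|\le V$. If
$c_0LV<2$, then the linearly interpolated outputs have uniformly convergent
subsequences as $\eps\to0$, and every limit solves \eqref{stratified}.
\end{prop}

\begin{proof}
Let $\xi=(\theta_{j+1}-\theta_j)/h$, and define step functions $m=D\xi$ and
$q=\eps|\xi|^2$. The equation $D^T(v-m)=\eps\xi$ gives $q=m\cdot(v-m)$. The
output velocity is $m+e$, where $|e|\le\frac12Lh|\xi|^2\le\frac12c_0Lq$. The
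functions $m,e,q$ are bounded, so we may pass to a uniform limit $z$ and to weak
limits $\bar m,\bar e,\bar q$. Then $\dot z=\bar m+\bar e$.

As in Theorem \ref{thm-output}, $\Pi\bar m=\Pi v$ and $(I-\Pi)\dot z=0$. By
convexity, $|\bar e|\le\frac12c_0L\bar q$ and
\[
 0\le\bar q\le\bar m\cdot(v-\bar m)\le V|(I-\Pi)\bar m|\le V|\bar e|
 \le\tfrac12c_0LV\,\bar q .
\]
So $\bar q=0$ and $\bar e=0$, and hence $\dot z=\Pi v$.
\end{proof}

\subsection{Prescribed paths in output space}

It is proposed in \cite{CE24} to prescribe an output path $\hat x(s)$ and lift
it with $D^+$, provided that its velocity stays in $\ran D$. Theorem
\ref{thm-output}, with $v=d\hat x/ds$, describes what a regularized lift does
without this proviso. Its outputs copy the prescribed velocity off the walls,
and they keep only the tangential part on the walls.

The outputs can remain on a wall even while $v$ points away from it. Take
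$K=n=1$, $x=\theta^2/2$, $\theta_0>0$ and $\hat x(0)=x(\theta_0)$. Then
\eqref{damped} integrates to $x_\eps+\eps\log(\theta_\eps/\theta_0)=\hat x$, so
$x_\eps\to\max\{\hat x,0\}$. The release is delayed until $\hat x$ is positive
again. Thus $\Pi$ cannot be replaced in \eqref{stratified} by the projection
onto the tangent cone of the attainable outputs. In this example $\gamma=0$,
whereas in Theorem \ref{thm-release} the vector $\gamma$ causes an immediate
release.

\section{Some related work}\label{sec-related}

\subsection*{Gauss--Newton flows}
Convergence results for \eqref{adapted} and its variants typically assume or
establish a rank condition along the trajectory \cite{Che23,AMW23,ZWY26}.
Equations for the rank-deficient case are derived in \cite{Che23,CE24}. The
regularization \eqref{damped} is known in robotics as damped least squares
\cite{Wam86}. It is analyzed without rank assumptions in \cite{FLLN24}, where
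the distance to the unconstrained evolution is bounded in terms of the least
squares defect. That defect is of order one during a slide. We know of no
earlier identification of the limit in this regime.

\subsection*{Singular points}
The termination of solutions in Proposition \ref{prop-generic} is an
underdetermined version of the impasse points of differential-algebraic
equations \cite{RR94}. For $K=n$, the global Newton method \cite{Sma76} passes
through a fold by reversing the direction of the outputs, and the recent
controller of \cite{Bor26} also reflects at a generic fold. The damped flow, in
contrast, never increases the cost.

Quadratic conditions such as \eqref{second} are classical in the study of
kinematic singularities \cite{Kie94}. Equation \eqref{secular} is the secular
equation of the trust region problem, and (ii) excludes its ``hard case''
\cite{MS83}. The rescaling in Step 3 follows the usual approach to slow passage
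through a bifurcation; see \cite{KS01}. To our knowledge, the selection of the
slowest branch and the resulting loss of the initialization are new.

\subsection*{Definable optimization}
The case $S=\R^n$ of the claim in Lemma \ref{lem-partition} is the Sard theorem
for Rabier's generalized critical values \cite{Rab97,KOS00,Iof07}. Property
\eqref{conormal} refines it in the spirit of Thom's $a_f$ condition
\cite{Loi97}. The observation that a Lipschitz curve is almost everywhere
tangent to the pieces of a stratification is taken from work on subgradient
curves \cite{DIL15}.

\appendix
\section{Definable sets}

An o-minimal structure is a family of subsets of the spaces $\R^d$, called
definable, which contains the semialgebraic sets and is closed under Boolean
operations, products and projections. Its subsets of $\R$ are required to be
finite unions of points and intervals. A map is definable if its graph is.

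There is such a structure containing the exponential and the error function
\cite{Spe99}. Compositions, derivatives, infima and pointwise limits of
definable families are definable. We use the following facts; see \cite{DM96}.

\begin{enumerate}
\item \emph{Choice.} A definable family of nonempty sets has a definable
selection.
\item \emph{Decomposition.} The domain of a definable map is a finite disjoint
union of definable $C^1$ submanifolds on which the map is $C^1$. Taking the
closure of a definable set preserves its dimension.
\item \emph{Monotonicity and uniform finiteness.} Outside finitely many points,
a definable function of one variable is $C^1$, and it is monotone on each
remaining interval. In a definable family, the number of these points is
bounded. In particular, a bounded definable $C^1$ curve has finite length.
\end{enumerate}

\begin{thebibliography}{FLLN24}

\bibitem[AMW23]{AMW23} M.~Arbel, R.~Menegaux, and P.~Wolinski. Rethinking
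Gauss--Newton for learning over-parameterized models. \emph{Advances in Neural
Information Processing Systems}, 36, 2023.

\bibitem[Bor26]{Bor26} A.~Borisevich. Tracking through decoupling singularities:
a singularity-robust homotopy-continuation extension of feedback linearization.
arXiv:2607.10436, 2026.

\bibitem[CE24]{CE24} T.~Chen and P.~Mu\~noz Ewald. Gradient flow in parameter
space is equivalent to linear interpolation in output space. arXiv preprint,
August 2024.

\bibitem[Che23]{Che23} T.~Chen. Global $\mathcal L^2$ minimization at uniform
exponential rate via geometrically adapted gradient descent in deep learning.
arXiv:2311.15487, 2023.

\bibitem[DIL15]{DIL15} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Curves of
descent. \emph{SIAM J. Control Optim.}, 53:114--138, 2015.

\bibitem[DM96]{DM96} L.~van den Dries and C.~Miller. Geometric categories and
o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

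\bibitem[FLLN24]{FLLN24} M.~Feischl, C.~Lasser, C.~Lubich, and J.~Nick.
Regularized dynamical parametric approximation. arXiv:2403.19234, 2024.

\bibitem[GG73]{GG73} M.~Golubitsky and V.~Guillemin. \emph{Stable mappings and
their singularities}. Springer, 1973.

\bibitem[Iof07]{Iof07} A.~D. Ioffe. A Sard theorem for tame set-valued mappings.
\emph{J. Math. Anal. Appl.}, 335:882--901, 2007.

\bibitem[Kie94]{Kie94} J.~Kieffer. Differential analysis of bifurcations and
isolated singularities for robots and mechanisms. \emph{IEEE Trans. Robot.
Autom.}, 10:1--10, 1994.

\bibitem[KOS00]{KOS00} K.~Kurdyka, P.~Orro, and S.~Simon. Semialgebraic Sard
theorem for generalized critical values. \emph{J. Differential Geom.},
56:67--92, 2000.

\bibitem[KS01]{KS01} M.~Krupa and P.~Szmolyan. Extending slow manifolds near
transcritical and pitchfork singularities. \emph{Nonlinearity}, 14:1473--1491,
2001.

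\bibitem[Loi97]{Loi97} T.~L. Loi. Thom stratifications for functions definable
in o-minimal structures on $(\R,+,\cdot)$. \emph{C. R. Acad. Sci. Paris
S\'er.~I}, 324:1391--1394, 1997.

\bibitem[MS83]{MS83} J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region
step. \emph{SIAM J. Sci. Statist. Comput.}, 4:553--572, 1983.

\bibitem[Rab97]{Rab97} P.~J. Rabier. Ehresmann fibrations and Palais--Smale
conditions for morphisms of Finsler manifolds. \emph{Ann. of Math.},
146:647--691, 1997.

\bibitem[RR94]{RR94} P.~J. Rabier and W.~C. Rheinboldt. On impasse points of
quasilinear differential-algebraic equations. \emph{J. Math. Anal. Appl.},
181:429--454, 1994.

\bibitem[Sma76]{Sma76} S.~Smale. A convergent process of price adjustment and
global Newton methods. \emph{J. Math. Econom.}, 3:107--120, 1976.

\bibitem[Spe99]{Spe99} P.~Speissegger. The Pfaffian closure of an o-minimal
structure. \emph{J. Reine Angew. Math.}, 508:189--211, 1999.

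\bibitem[Wam86]{Wam86} C.~W. Wampler. Manipulator inverse kinematic solutions
based on vector formulations and damped least-squares methods. \emph{IEEE Trans.
Syst. Man Cybern.}, 16:93--101, 1986.

\bibitem[ZWY26]{ZWY26} S.~Zheng, Y.~Wang, and H.~Yang. Global convergence and
error propagation in neural gradient flows: a Riemannian optimization framework.
arXiv:2605.27779, 2026.

\end{thebibliography}
\end{document}
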